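# A Width–Stability Law for the MIMO Stability Bounds of Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stability of a graph convolutional neural network (GCNN) is usually certified layer by layer. The multiple-input-multiple-output (MIMO) form of this certificate does not depend explicitly on the number of features. We show that the number of features nevertheless limits how small the certificate can be for a given task. We construct pairs of signed weighted graphs with $N$ nodes that a two-layer network with $O(\log N)$ features separates with MIMO constant at most 24. In contrast, every network with $F$ features per graph filter needs a constant $N^{\Omega(1/F)}/34$, whatever its depth and filter orders. For unweighted graphs, the same lower bound holds while $O(\log N)$ features achieve $O(\log^{3/2}N)$. Conversely, if a network with MIMO Lipschitz filters separates two graphs with a bounded constant, then any number $F\ge3$ of features per graph filter achieves $N^{O(1/F)}$, up to a bounded factor. The size of the nodewise maps between filters is unrestricted in both directions. Thus, in the worst case, $\Theta(\log N)$ features are necessary and sufficient to keep the constant bounded. The results concern the layerwise constant, not the exact sensitivity of a network.**

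***Index Terms*—Graph signal processing, graph convolutional neural networks, MIMO filters, stability, width, lower bounds.**

## I. Introduction

A graph convolutional neural network (GCNN) alternates banks of polynomial graph filters with nonlinear maps applied at the nodes [1]. The graph supplied to the network is rarely exact, so one wants a guarantee that small errors in it have little effect on the output. Such guarantees are known for relative perturbations [2], structural perturbations [3], and random link losses [4]. Their tension with representational capacity is studied in [5].

The bound of Gama, Bruna and Ribeiro [2] treats each scalar filter separately and grows with the number of features, or width. Zhang and Zhao [6] treat each bank as one multiple-input-multiple-output (MIMO) filter and obtain a bound in which the width no longer appears. They observe that removing hidden features should reduce their constants, at some cost in capacity. This leaves a design question. Suppose that a task is fixed and that a wide network solves it with a small MIMO constant. How many features are needed to solve it with a comparable constant?

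We answer this question for the task of separating two given graphs with $N$ nodes. The worst-case price of using $F$ features is

$$N^{\Theta(1/F)},$$

up to constant factors, among pairs that wide networks separate with a bounded constant. The precise statements are as follows.

- There are signed weighted graphs for which $O(\log N)$ features give a constant of at most 24, while $F$ features give at least $N^{1/(2000F)}/34$ (Theorem 6). The narrow network may have any depth and filter orders, and may be designed for this one pair. The lower bound also holds for a pair of unweighted graphs whose wide constant is $O(\log^{3/2}N)$.
- On any given graph and input, a network with MIMO Lipschitz filters can be approximated by one with $F\ge3$ features (Theorem 7). This gives the matching upper bound, with constants that depend on the wide constant (Corollary 8).

Width here counts the features entering and leaving the graph filters. The nodewise maps between filters may be arbitrarily large networks. So removing features can force the MIMO constant up by a power of $N$, and extra depth cannot repair this.

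Without stability constraints the picture is different: one feature per node matches the Weisfeiler–Leman test [7]. The closest lower bounds on width concern finite precision. Aamand et al. [8] prove logarithmic upper and lower bounds on the feature length needed to simulate that test, and Loukas [9] bounds the product of depth and width for graph decision problems. Our bound concerns real-valued features, a single pair of graphs, and unlimited depth. The bi-Lipschitz network of [10] uses a width linear in $N$ and has unspecified constants, and the relation between graph distances and network outputs in [11] is qualitative. The law of robustness in [12] counts parameters, which we do not restrict.

The expression $N^{\Theta(1/F)}$ is familiar from low-dimensional embeddings [13], [14], and our upper bound uses random projections. Embedding lower bounds do not give our result, because a classifier need not keep the nodes apart and can consult the graph arbitrarily often. We instead remove most layers at random, in the spirit of Maurey's method [15] and randomized product formulas [16]. We then use the counting argument for sparse pseudorandom distributions [17]. For the upper bound, we adapt the catalyst construction of Belovs and Yolcu [18] to shorten the network before projecting it.

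The longer proofs are given in Sections VI–X.

## II. Preliminaries on GCNN

A graph with $N$ nodes is represented by a symmetric shift operator $S\in\mathbb R^{N\times N}$, scaled so that $\|S\|_2\le1$. A signal is a matrix $X$ with one row per node. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\delta_j$ for the $j$-th standard basis vector.

A MIMO graph filter and its frequency response are

$$\mathcal H_\ell(S)X=\sum_{k=0}^{K_\ell}S^kXH_{\ell k},\qquad H_\ell(\lambda)=\sum_{k=0}^{K_\ell}\lambda^kH_{\ell k}^{\mathsf T}.\tag{1}$$

We consider networks

$$X_0=\psi_0(X),\qquad X_\ell=\psi_\ell\big(\mathcal H_\ell(S)X_{\ell-1}\big),\qquad \Phi(S,X)=X_L,\tag{2}$$

where each $\psi_\ell$ is a Lipschitz map with $\psi_\ell(0)=0$, applied to every row. Layers of order zero do not involve the graph and are absorbed into the maps $\psi_\ell$. The network has *width at most $F$* if each remaining matrix $H_{\ell k}$ has at most $F$ rows and $F$ columns.

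The GCNNs of [2], [6] are the case in which the nonlinearities act entrywise. Allowing general maps strengthens the lower bound. Proposition 9 converts the networks that we construct back to entrywise form.

A map is *nonexpansive* if its Lipschitz constant is at most one. We use Kirszbraun's theorem [19]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

## III. A Width–Stability Analysis of GCNN

### A. Fundamentals

**Definition 1** (MIMO Constant)**.** Let $B_\ell=\max_{|\lambda|\le1}\|H_\ell(\lambda)\|_2$, and let $C_\ell$ be the Lipschitz constant of $H_\ell$ on $[-1,1]$ in spectral norm. Put

$$\beta(\Phi)=\prod_{\ell=0}^L\operatorname{Lip}(\psi_\ell)\prod_{\ell=1}^LB_\ell,\qquad T(\Phi)=\sum_{\ell=1}^L\frac{C_\ell}{B_\ell},\qquad \Gamma(\Phi)=\beta(\Phi)T(\Phi).$$

We call $\Gamma(\Phi)$ the MIMO constant of the network.

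This is the expression in [6, Theorem 6], with the Lipschitz constants of [6, Remark 5]. Integral Lipschitz constants are discussed in Remark 10. For filters of order one, we have $C_\ell=\|H_{\ell1}\|_2$, and telescoping gives

$$\|\Phi(\hat S,X)-\Phi(S,X)\|_{\mathsf F}\le\Gamma(\Phi)\,\|\hat S-S\|_2\,\|X\|_{\mathsf F}.$$

We exclude networks with $\beta=0$, whose output is zero. Rescaling the hidden signals makes every $B_\ell$ and every $\operatorname{Lip}(\psi_\ell)$ equal to one. This divides the output by $\beta$ and preserves $T$ and the width. We call the result *normalized*. In a normalized network, $\|X_\ell\|_{\mathsf F}\le\|X\|_{\mathsf F}$ for all $\ell$.

**Definition 2** (Separation)**.** For two graphs $S,\hat S$ with $N$ nodes and a network with one output feature, let

$$\operatorname{gap}(\Phi)=\frac1N\left|\mathbf 1^{\mathsf T}\Phi(S,\mathbf 1)-\mathbf 1^{\mathsf T}\Phi(\hat S,\mathbf 1)\right|.$$

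The network *separates* the graphs if $\operatorname{gap}(\Phi)\ge1$. Let $\Gamma_F$ be the infimum of $\Gamma(\Phi)$ over separating networks of width at most $F$. Let $\Gamma_\infty$ be the infimum without a width restriction.

Both outputs have norm at most $\beta\sqrt N$. By telescoping, both lie within $\beta T\sqrt N$ of $\Phi(0,\mathbf 1)$. Hence $\operatorname{gap}(\Phi)\le2\beta\min\{1,T\}$, and every separating network satisfies

$$\beta\ge\tfrac12,\qquad \Gamma\ge\tfrac12,\qquad T\le2\Gamma.\tag{3}$$

### B. Lower Bound

In our graphs, a constant fraction of the nodes carry a word from

$$\mathcal U=\{c\in\{-1,1\}^J:c_1=1\},$$

encoded in their edges. A narrow network can examine a word only in the following way.

**Definition 3** (Program)**.** A program of width $F$ computes a function $y=y_L:\mathcal U\to\mathbb R^F$ by

$$y_\ell(c)=\phi_\ell\big(y_{\ell-1}(c)+R_\ell c\big),\qquad \ell=1,\dots,L.$$

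Here $y_0$ is constant, $R_\ell\in\mathbb R^{F\times J}$, and $\phi_\ell:\mathbb R^F\to\mathbb R^F$ is nonexpansive. Its cost is $\Lambda=\sum_\ell\|R_\ell\|_{\mathsf F}$. The number of steps is arbitrary.

**Lemma 4.** *Let $J$ be a sufficiently large power of two, and let $M=2^{J/16}$. There are two lists of $MJ$ words of $\mathcal U$, with uniform distributions $\mu$ and $\hat\mu$, such that:*

1. *$\mathbb E_\mu[cc^{\mathsf T}]=\mathbb E_{\hat\mu}[cc^{\mathsf T}]=I$.*
2. *Every word of the first list differs from every word of the second in at least $J/4$ coordinates.*
3. *For every $F\ge1$, every program of width $F$ and cost $\Lambda$ satisfies*

$$\left\|\mathbb E_\mu[yc^{\mathsf T}]-\mathbb E_{\hat\mu}[yc^{\mathsf T}]\right\|_{\mathsf F}\le\epsilon_F\Lambda,\qquad \epsilon_F=282\cdot2^{-J/(200F)}.$$

*Proof:* See Section VI. ∎

Let $n\le N$ be a positive multiple of $MJ$. Form $U\in\{-1,1\}^{n\times J}$ by repeating each word of the first list $n/(MJ)$ times as a row, and form $\hat U$ from the second list. The matrices

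$$V=\operatorname{diag}\big(I_{N-n},\,U/\sqrt n\big),\qquad \hat V=\operatorname{diag}\big(I_{N-n},\,\hat U/\sqrt n\big)$$

have orthonormal columns. For a symmetric matrix $A$ of order $N-n+J$ with $\|A\|_2\le1$, define

$$S=VAV^{\mathsf T},\qquad \hat S=\hat VA\hat V^{\mathsf T}.\tag{4}$$

We call the first $N-n$ nodes *fixed nodes* and the last $n$ nodes *code nodes*.

**Theorem 5.** *For every pair of the form (4), every network of width at most $F$ with one output feature satisfies*

$$\operatorname{gap}(\Phi)\le\epsilon_F\,\beta T(1+T).$$

*Consequently, $\Gamma_F\ge2^{J/(400F)}/34$.*

*Proof:* See Section VII. ∎

The matrix $A$ is arbitrary, so we can choose it to make the task easy for wide networks.

**Theorem 6** (Cost of Narrow Layers)**.** *For every sufficiently large $N$, there are two pairs of bipartite graphs with $N$ nodes for which*

$$\Gamma_F\ge\frac1{34}N^{1/(2000F)}\qquad\text{for all }F\ge1.$$

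*Each pair is separated by a network with two filters of order one and width at most $\frac12\log_2N$.*

1. *The first pair has signed weights, and its network has $\Gamma\le24$.*
2. *The second pair consists of simple unweighted graphs, with shifts equal to their adjacency matrices divided by their common spectral norm. Its network has $\Gamma=O(\log^{3/2}N)$.*

*Proof:* The graphs and networks are given in Section IV. ∎

### C. Upper Bound

The next theorem applies to any network. It also applies to a finite data set, by taking $S$ to be the disjoint union of its graphs.

**Theorem 7** (Compression)**.** *Fix a network $\Phi$, a graph $S$ with $N$ nodes, an input $X$, an accuracy $0<\gamma\le1$, and an integer $F\ge3$. Put*

$$m=\left\lceil\Big(\frac{11(1+T(\Phi))}{\gamma^2}\Big)^4\right\rceil,\qquad \zeta=\frac{2\ln(13N^2)}{\lfloor F/3\rfloor},\qquad \chi=\zeta+\sqrt{2\zeta}.$$

*There is a network $\Psi$ of width at most $F$, with $m$ filters of order one, such that*

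$$\|\Psi(S,X)-\Phi(S,X)\|_{\mathsf F}\le\gamma\,\beta(\Phi)\|X\|_{\mathsf F},$$

$$\beta(\Psi)\le e^{1/2+m\chi}\beta(\Phi),\qquad T(\Psi)\le\sqrt m.$$

*Proof:* See Section VIII. ∎

The number $m$ does not depend on the depth, width or filter orders of $\Phi$, or on $N$.

**Corollary 8** (Width–Stability Law)**.** *There is an absolute constant $a$ such that every pair with $N\ge2$ nodes and $\Gamma_\infty<\infty$ satisfies, for all $F\ge3$,*

$$\Gamma_F\le a\,\Gamma_\infty^5\exp\left(a\,\Gamma_\infty^8\Big(\frac{\ln N}{F}+\sqrt{\frac{\ln N}{F}}\Big)\right).\tag{5}$$

*In particular, for each fixed $\Gamma_0\ge24$ there is $b=b(\Gamma_0)$ such that, for all sufficiently large $N$ and all $F\ge3$,*

$$\frac1{34}N^{1/(2000F)}\ \le\ \sup_{(S,\hat S):\ \Gamma_\infty\le\Gamma_0}\Gamma_F\ \le\ b\,N^{b/F}.$$

*Proof:* See Section IX. ∎

The supremum therefore stays bounded as $N\to\infty$ if and only if $F=\Omega(\log N)$. By (5), any width $F\ge\max\{3,\Gamma_\infty^{16}\ln N\}$ gives $\Gamma_F=O(\Gamma_\infty^5)$.

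Universality of norm-constrained networks has been studied in [20], [21]. We include a finite version without biases for completeness, and do not claim it as new.

**Proposition 9.** *Fix a network (2), a graph and an input. The output can be approximated arbitrarily well by a GCNN with the entrywise activation $\sigma(t)=\max\{t,-1\}$ and a linear readout. This GCNN has the same width and the same $T$. The product of its layer bounds $B_\ell$, including the readout, is at most $\beta$. Its additional layers have order zero and may have more features than the graph filters.*

*Proof:* See Section X. ∎

*Remark 10.* The lower bound uses $C_\ell$ only through $\|H_\ell(\lambda)-H_\ell(0)\|_2\le C_\ell$. The left side is at most twice the integral Lipschitz constant of [6, Definition 3]. On $[-1,1]$, that constant is at most $C_\ell$. Theorem 6 therefore also holds with integral Lipschitz constants on this interval, with 68 in place of 34. Theorem 7 does require the ordinary Lipschitz constants of the original network.

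## IV. Two Separating Examples

We now prove Theorem 6. Let $J$ be the largest power of two with $4^{J+1}\le N$. For large $N$,

$$\tfrac15\log_2N\le J\le\tfrac12\log_2N.$$

Choose a multiple $n$ of $MJ$ in $[N/4,N/3]$. Both examples have the form (4), so Theorem 5 gives the stated lower bound. Fixed nodes that are not mentioned below are isolated.

Both networks take $\psi_0$ to be the identity and use the filter $X\mapsto SX$ twice, so $T=2$. The map $\psi_1$ is specified on finitely many points and extended by Kirszbraun's theorem. The last map is

$$\psi_2(x)=\operatorname{dist}(x,\mathcal Y)-\operatorname{dist}(0,\mathcal Y),$$

where $\mathcal Y$ is the set of rows held by the code nodes of $\hat S$ after the second filter. The fixed nodes will hold the same rows in both graphs. Therefore, if the code rows of $S$ are at distance at least $d$ from $\mathcal Y$, the gap is at least $dn/N\ge d/4$. Rescaling the output gives a separating network with $\Gamma\le8/d$.

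### A. Weighted Graphs

Choose disjoint sets of $4^j$ fixed nodes for $j=1,\dots,J$. Let $e_j$ be supported on the $j$-th set, with half its entries there equal to $2^{-j}$ and half equal to $-2^{-j}$. Then $E=[e_1,\dots,e_J]$ satisfies $E^{\mathsf T}E=I$ and $E^{\mathsf T}\mathbf 1=0$.

Let $O$ be the Sylvester Hadamard matrix divided by $\sqrt J$. It is orthogonal and has first column $\mathbf 1/\sqrt J$. Take

$$A=\begin{bmatrix}0&EO\\O^{\mathsf T}E^{\mathsf T}&0\end{bmatrix}.$$

Since $U^{\mathsf T}\mathbf 1=n\delta_1$, the signal $S\mathbf 1$ equals $\sqrt{n/J}\sum_je_j$ on the fixed nodes and vanishes on the code nodes. The same holds for $\hat S$. Its nonzero values are $\pm a_j$, where $a_j=2^{-j}\sqrt{n/J}$.

Set $\psi_1(0)=0$ and $\psi_1(\pm a_j)=\pm a_j\delta_j/3$. This map is nonexpansive because, for $i<j$,

$$\tfrac13\sqrt{a_i^2+a_j^2}\le a_i/2\le a_i-a_j.$$

Its output on the fixed nodes is $\frac13\sqrt{n/J}\,E$. After the second filter, the fixed nodes hold zero, and a code node with word $c$ holds $Oc/(3\sqrt J)$. Lemma 4(2) gives $|c-\hat c|\ge\sqrt J$ for words from different lists. Thus $d=1/3$ and $\Gamma\le24$.

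### B. Unweighted Graphs

Among the fixed nodes, take hubs indexed by $j=2,\dots,J$ and $n$ auxiliary nodes. Join hub $j$ to the first $jn/J$ auxiliary nodes and to every code node whose word has $c_j=1$.

The column of hub $j$, restricted to the code nodes, is $U(\delta_1+\delta_j)/2$. So the two adjacency matrices have the form $VA'V^{\mathsf T}$ and $\hat VA'\hat V^{\mathsf T}$ for a common $A'$, and they have the same spectral norm $\varrho$. Dividing by $\varrho$ gives (4). The graphs are bipartite, so $\varrho^2$ is at most the number of edges, which is at most $2nJ$.

The first filter computes the degrees divided by $\varrho$. Hub $j$ has degree $n/2+jn/J$, and every other node has degree below $J$. Hence there is a nonexpansive $\psi_1$ that sends the value at hub $j$ to $n\delta_j/(\sqrt2J\varrho)$ and all other values to zero.

After the second filter, each node holds the indicator vector of its adjacent hubs multiplied by

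$$\frac{n}{\sqrt2J\varrho^2}\ge\frac1{2\sqrt2J^2}.$$

Lemma 4(2) gives $d=1/(4\sqrt2J^{3/2})$, so $\Gamma=O(J^{3/2})$. This completes the proof of Theorem 6. ∎

## V. Conclusion

Although the MIMO stability bound has no explicit width factor, its best value for a task depends strongly on width. Among graph pairs that wide networks separate with a bounded constant, the worst-case price of $F$ features is $N^{\Theta(1/F)}$. Logarithmic width removes this price, and depth cannot replace that width.

Several questions remain. The constants in the two exponents do not match, and the word lists in Lemma 4 are obtained by random choice. We have not proved compression for filters that are only integral Lipschitz. Finally, the lower bound applies to the layerwise constant, and it does not exclude a narrow network whose exact sensitivity is much smaller.

## VI. Proof of Lemma 4

*Proof:* Let $\nu$ be uniform on $\mathcal U$, and let $h_1,\dots,h_J\in\mathcal U$ be the rows of the Sylvester Hadamard matrix. Draw $z_1,\dots,z_M$ independently from $\nu$. The first list consists of the entrywise products $z_i\circ h_j$. Draw the second list independently in the same way.

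Since $J^{-1}\sum_jh_jh_j^{\mathsf T}=I$, property 1 holds for every draw. It also holds for $\nu$. We show that properties 2 and 3 hold with probability tending to one as $J\to\infty$.

The Hamming distance between a given word of the first list and a given word of the second is binomial with parameters $J-1$ and $1/2$. By Hoeffding's inequality, it is below $J/4$ with probability at most $e^{-(J-3)/8}$. Since $M^2J^2e^{-(J-3)/8}\to0$, property 2 follows.

For property 3, it suffices to compare $\mu$ with $\nu$ and obtain the bound $\epsilon_F\Lambda/2$. The same argument then applies to $\hat\mu$.

If $|f|\le b$ on $\mathcal U$, then $\mathbb E_\mu f$ is an average of $M$ independent variables in $[-b,b]$ with mean $\mathbb E_\nu f$. Thus

$$\Pr\{|\mathbb E_\mu f-\mathbb E_\nu f|>t\}\le2e^{-Mt^2/(2b^2)}.\tag{6}$$

With probability tending to one, all fourth moments of $\mu$ are therefore within $J^{-2}$ of those of $\nu$. We have $\mathbb E_\nu(v^{\mathsf T}c)^4\le3|v|^4$ and $\|v\|_1^4\le J^2|v|^4$, so $\mathbb E_\mu(v^{\mathsf T}c)^4\le4|v|^4$ for every $v$. Put $\pi=(\mu+\nu)/2$. Minkowski's inequality gives, for every matrix $R$,

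$$\mathbb E_\pi|Rc|^2=\|R\|_{\mathsf F}^2,\qquad \mathbb E_\pi|Rc|^4\le4\|R\|_{\mathsf F}^4.\tag{7}$$

Also, the coordinates of $c$ are orthonormal under both $\mu$ and $\nu$. For either distribution, Bessel's inequality gives

$$\|\mathbb E[gc^{\mathsf T}]\|_{\mathsf F}^2\le\mathbb E|g|^2\tag{8}$$

for every vector-valued function $g$.

Subtract from each state of a program the value it would take with input $c=0$. This makes $y_0=0$ and $\phi_\ell(0)=0$. It does not change the discrepancy, since $\mathbb E_\mu c=\mathbb E_\nu c=\delta_1$. The case $\Lambda=0$ is now trivial, and by rescaling we may assume $\Lambda=1$.

Put $\gamma=3\cdot2^{-J/(200F)}$. We must bound the discrepancy by $47\gamma$. It is at most 2 by (8), so assume $\gamma<1$. In particular, $F<J$.

**Step 1: A fixed finite family of functions.** Set

$$k=\lfloor3\gamma^{-2}\rfloor,\qquad \rho=3/\gamma,\qquad \eta=\gamma/k.$$

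A ball of radius $r$ in $\mathbb R^d$ has a $t$-net, contained in the ball, of size at most $(1+2r/t)^d$. Fix an $\eta$-net $\mathcal N$ of the ball of radius $2\rho$ in $\mathbb R^F$, so that

$$|\mathcal N|\le(37\gamma^{-4})^F\le2^{J/50}.$$

Let $q:\mathbb R^F\to\mathcal N$ be a nearest-point map. Also fix an $(\eta/\sqrt J)$-net of the Frobenius ball of radius 3 in $\mathbb R^{F\times J}$.

Consider all functions $\tilde y=\tilde y_k$ of the form

$$\tilde y_0=0,\qquad \tilde y_j=t_j\big(q(\tilde y_{j-1}+\tilde R_jc)\big),\tag{9}$$

where $t_j:\mathcal N\to\mathcal N$ is arbitrary and $\tilde R_j$ belongs to the second net. Since $k\le2^{J/100}$, the logarithm of the number of these functions is at most

$$k\Big(|\mathcal N|\ln|\mathcal N|+FJ\ln(1+6\sqrt J/\eta)\Big)\le2^{0.035J}$$

for large $J$.

Apply (6) to each entry of $\tilde yc^{\mathsf T}$, with $b=2\rho$ and $t=\gamma/J$. The failure probability for one entry is at most

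$$2\exp\Big(-\frac{M\gamma^4}{72J^2}\Big)\le2\exp\big(-2^{0.0425J}/J^2\big).$$

Take a union bound over entries, functions and $F<J$. With probability tending to one, every function (9) satisfies

$$\|\mathbb E_\mu[\tilde yc^{\mathsf T}]-\mathbb E_\nu[\tilde yc^{\mathsf T}]\|_{\mathsf F}\le\gamma.\tag{10}$$

Fix a list for which (7) and (10) hold.

**Step 2: Removing most reads of the word.** Take any program of cost one, and merge away the steps with $R_\ell=0$. Put

$$p_\ell=\min\{1,\|R_\ell\|_{\mathsf F}/\gamma^2\}.$$

Let $\xi_\ell$ be independent Bernoulli variables with means $p_\ell$. Replace $R_\ell$ by $\xi_\ell R_\ell/p_\ell$, and call the new states $y'_\ell$. Nonexpansiveness gives

$$|y_\ell-y'_\ell|\le\big|y_{\ell-1}-y'_{\ell-1}+(1-\xi_\ell/p_\ell)R_\ell c\big|.$$

The last summand has mean zero and is independent of the earlier choices. Squaring, averaging and summing, we obtain

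$$\mathbb E_\xi\|y-y'\|_{L^2(\pi)}^2\le\sum_\ell(p_\ell^{-1}-1)\|R_\ell\|_{\mathsf F}^2\le\gamma^2.$$

The expected number of nonzero matrices is at most $\gamma^{-2}$, and the expected cost is one. Divide these three random quantities by their respective bounds and add them. The sum has mean at most 3. Hence some outcome has

$$\|y-y'\|_{L^2(\pi)}\le\sqrt3\,\gamma,$$

at most $k$ nonzero matrices, and cost at most 3. After merging steps and padding with identity steps, $y'$ is a program with exactly $k$ steps. Denote its data by $R'_j$ and $\phi'_j$.

**Step 3: Rounding.** Let $s(c)=\sum_j|R'_jc|$. All states of $y'$, before and after each map $\phi'_j$, have norm at most $s(c)$. By (7) and Minkowski's inequality, $\mathbb E_\pi s^4\le324$.

In (9), let $\tilde R_j$ be a net point nearest to $R'_j$, and let $t_j=q\circ\phi'_j$. Suppose that $s(c)\le\rho$. Inductively, each step adds at most $3\eta$ to the error: $\eta$ from the matrix and $\eta$ from each rounding. All rounded points lie in the ball of radius $2\rho$, because $3k\eta=3\gamma\le\rho$. Thus $|y'-\tilde y|\le3\gamma$.

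If $s(c)>\rho$, then $|y'-\tilde y|\le s+2\rho\le3s$. Moreover,

$$\mathbb E_\pi[s^2\mathbf 1_{s>\rho}]\le324/\rho^2=36\gamma^2.$$

Consequently,

$$\|y-\tilde y\|_{L^2(\pi)}\le(\sqrt3+3+18)\gamma\le23\gamma.$$

By (8) and (10), the discrepancy of $y$ is at most

$$\|y-\tilde y\|_{L^2(\mu)}+\|y-\tilde y\|_{L^2(\nu)}+\gamma\le47\gamma,$$

as required. ∎

## VII. Proof of Theorem 5

*Proof:* Normalize the network, so that $T=\sum_\ell C_\ell$. Define

$$\mathcal D_\ell(Z)=\sum_{k\ge1}A^kZH_{\ell k}.$$

Diagonalizing $A$ shows that $\|\mathcal D_\ell(Z)\|_{\mathsf F}\le C_\ell\|Z\|_{\mathsf F}$. By (4),

$$\mathcal H_\ell(S)X=XH_{\ell0}+V\mathcal D_\ell(V^{\mathsf T}X),$$

and the same identity holds with $\hat S$ and $\hat V$.

Let $X_\ell$ and $\hat X_\ell$ be the hidden signals on the two graphs. We define a third sequence by replaying the messages of the first graph on the second:

$$\tilde X_0=X_0,\qquad \tilde X_\ell=\psi_\ell\Big(\tilde X_{\ell-1}H_{\ell0}+\hat V\mathcal D_\ell(V^{\mathsf T}X_{\ell-1})\Big).$$

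The signals $X_\ell$ and $\tilde X_\ell$ agree on the fixed nodes. In both, a code node with word $c$ holds the vector

$$x_\ell(c)=\psi_\ell\big(H_\ell(0)x_{\ell-1}(c)+R_\ell c\big).$$

Here $\sqrt n\,R_\ell^{\mathsf T}$ consists of the last $J$ rows of $\mathcal D_\ell(V^{\mathsf T}X_{\ell-1})$. Hence $\|R_\ell\|_{\mathsf F}\le C_\ell\sqrt{N/n}$.

Absorb each contraction $H_\ell(0)$ into the preceding map, and pad vectors with zeros. Then every $x_\ell$ is computed by a program of width $F$ and cost at most $T\sqrt{N/n}$. Lemma 4 gives

$$\|V^{\mathsf T}X_\ell-\hat V^{\mathsf T}\tilde X_\ell\|_{\mathsf F}=\sqrt n\,\big\|\mathbb E_\mu[x_\ell c^{\mathsf T}]-\mathbb E_{\hat\mu}[x_\ell c^{\mathsf T}]\big\|_{\mathsf F}\le\epsilon_FT\sqrt N.\tag{11}$$

We can rewrite the replay as

$$\tilde X_\ell=\psi_\ell\Big(\mathcal H_\ell(\hat S)\tilde X_{\ell-1}+\hat V\mathcal D_\ell\big(V^{\mathsf T}X_{\ell-1}-\hat V^{\mathsf T}\tilde X_{\ell-1}\big)\Big).$$

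Since $\mathcal H_\ell(\hat S)$ and $\psi_\ell$ are nonexpansive, (11) yields

$$\|\hat X_\ell-\tilde X_\ell\|_{\mathsf F}\le\|\hat X_{\ell-1}-\tilde X_{\ell-1}\|_{\mathsf F}+C_\ell\epsilon_FT\sqrt N.$$

The means of $\hat X_L$ and $\tilde X_L$ therefore differ by at most $\epsilon_FT^2$. Since $c_1=1$, inequality (11) also shows that the means of $X_L$ and $\tilde X_L$ differ by at most $\epsilon_FT$. Restoring the factor $\beta$ proves the first claim.

For a separating network, (3) gives $1+T\le4\Gamma$. Thus

$$1\le4\epsilon_F\Gamma^2=1128\cdot2^{-J/(200F)}\,\Gamma^2,$$

and $1128<34^2$ proves the second claim. ∎

## VIII. Proof of Theorem 7

*Proof:* By rescaling, assume that $\Phi$ is normalized and $\|X\|_{\mathsf F}=1$. Write $Y_\ell=\mathcal H_\ell(S)X_{\ell-1}$. We first replace the network by $m$ layers whose filters commute with random projections, and then project.

Let $\mathcal K$ be the convex cone of symmetric matrices $K$ satisfying

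$$K_{uu}\ge0,\qquad K_{uu}+K_{vv}-2K_{uv}\ge0\qquad\text{for all }u,v.$$

It contains the positive semidefinite matrices. By Kirszbraun's theorem, $PP^{\mathsf T}-QQ^{\mathsf T}\in\mathcal K$ if and only if a nonexpansive map fixing zero sends the rows of $P$ to the corresponding rows of $Q$.

Put

$$\Delta_\ell=X_{\ell-1}X_{\ell-1}^{\mathsf T}-Y_\ell Y_\ell^{\mathsf T},\qquad \Delta=\sum_\ell\Delta_\ell.$$

Adding the cone conditions for the maps $\psi_\ell$ gives

$$XX^{\mathsf T}-X_LX_L^{\mathsf T}-\Delta\in\mathcal K.\tag{12}$$

Each $\Delta_\ell$ is the sum of the positive semidefinite matrix $X_{\ell-1}(I-H_{\ell0}H_{\ell0}^{\mathsf T})X_{\ell-1}^{\mathsf T}$ and a matrix of nuclear norm at most $2C_\ell$. Also, $\operatorname{tr}\Delta\le1$ by telescoping. The positive semidefinite parts therefore have total trace at most $1+2T$, and

$$\|\Delta\|_*\le1+4T.\tag{13}$$

**Step 1: Averaging in frequency.** For $r>0$, let $\omega$ be a centered Gaussian variable with variance $r^2$, and define

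$$\mathcal T(Q)=\mathbb E\big[e^{\mathrm i\omega S}Qe^{-\mathrm i\omega S}\big].$$

In an eigenbasis of $S$, this multiplies entry $(i,j)$ by $e^{-r^2(\lambda_i-\lambda_j)^2/2}$. Let $w\ge0$ be the square root of the centered Gaussian density with variance $1/(4r^2)$. Comparing entries gives

$$\mathcal T(Q)=\int_{\mathbb R}w(\theta I-S)\,Q\,w(\theta I-S)\,d\theta.$$

Extend $H_\ell$ beyond $[-1,1]$ by its endpoint values, and put

$$P_\theta=w(\theta I-S)Y_\ell,\qquad P'_\theta=w(\theta I-S)X_{\ell-1}H_\ell(\theta)^{\mathsf T}.$$

Both $\int\|P_\theta\|_{\mathsf F}^2\,d\theta$ and $\int\|P'_\theta\|_{\mathsf F}^2\,d\theta$ are at most one. Diagonalizing $S$ and using the Lipschitz bound gives

$$\int\|P_\theta-P'_\theta\|_{\mathsf F}^2\,d\theta\le\frac{C_\ell^2}{4r^2}.$$

By Cauchy–Schwarz, $\mathcal T(Y_\ell Y_\ell^{\mathsf T})=\int P_\theta P_\theta^{\mathsf T}d\theta$ is within $C_\ell/r$ in nuclear norm of $\int P'_\theta P_\theta'^{\mathsf T}d\theta$. Since $\|H_\ell(\theta)\|_2\le1$,

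$$\int P'_\theta P_\theta'^{\mathsf T}d\theta\preceq\mathcal T(X_{\ell-1}X_{\ell-1}^{\mathsf T}).$$

Summing over $\ell$, we find a matrix $Z$ with

$$\mathcal T(\Delta)+ZZ^{\mathsf T}\succeq0,\qquad \|Z\|_{\mathsf F}^2\le T/r.\tag{14}$$

**Step 2: One filter of order one.** Define

$$\Omega=\mathbb E\int_0^\omega\mathrm i\,e^{\mathrm itS}\Delta e^{-\mathrm itS}\,dt.$$

In the eigenbasis, its entries are $\Delta_{ij}(e^{-r^2s^2/2}-1)/s$ with $s=\lambda_i-\lambda_j$, and zero when $s=0$. So $\Omega$ is real and antisymmetric. By its definition and (13),

$$S\Omega-\Omega S=\mathcal T(\Delta)-\Delta,\qquad \|\Omega\|_*\le r(1+4T).\tag{15}$$

Let $\tau=m^{-1/2}$. A singular value decomposition gives $\Omega=2\tau W_2W_1^{\mathsf T}$, where $W=[W_1,W_2]$ satisfies $\|W\|_{\mathsf F}^2=\|\Omega\|_*/\tau$. By antisymmetry, $\Omega=\tau(W_2W_1^{\mathsf T}-W_1W_2^{\mathsf T})$.

Apply the filter

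$$[W_1,W_2]\longmapsto W'=[W_1+\tau SW_2,\ W_2-\tau SW_1].\tag{16}$$

It has $B=\sqrt{1+\tau^2}$ and $C=\tau$. Expanding,

$$W'W'^{\mathsf T}=WW^{\mathsf T}+S\Omega-\Omega S+\tau^2SWW^{\mathsf T}S.$$

Together with (12), (14) and (15), this gives

$$XX^{\mathsf T}+ZZ^{\mathsf T}+W'W'^{\mathsf T}-X_LX_L^{\mathsf T}-WW^{\mathsf T}\in\mathcal K.$$

Hence a nonexpansive map $g$ with $g(0)=0$ sends the rows of $[X,Z,W']$ to those of $[X_L,W]$.

**Step 3: Repetition.** Build a network with $m$ registers and one memory block. Its initial map places $[X,0]/\sqrt m$ in each register and zero in the memory.

Layer $j$ applies (16) to the memory and the identity filter to the registers. It then applies $x\mapsto g(\sqrt m\,x)/\sqrt m$ to register $j$ and the memory together. The output is the sum of the registers divided by $\sqrt m$. All nodewise maps are nonexpansive, and

$$\prod_jB_j=(1+1/m)^{m/2}\le\sqrt e,\qquad \sum_jC_j/B_j\le\sqrt m.$$

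Suppose instead that each register started at $[X,Z]/\sqrt m$ and the memory at $W/\sqrt m$. Every layer would restore the memory and write $X_L/\sqrt m$ in its register, so the output would be exactly $X_L$. The squared error of the actual run is therefore at most

$$e\Big(\|Z\|_{\mathsf F}^2+\frac{\|W\|_{\mathsf F}^2}{m}\Big)\le e\Big(\frac Tr+\frac{r(1+4T)}{\sqrt m}\Big).$$

With $r=m^{1/4}/2$, this is at most $11(1+T)m^{-1/4}\le\gamma^2$.

**Step 4: Projection.** In the actual run, the signal at each filter has three blocks: the two halves of the memory and the concatenated registers. Pad them with zeros to a common number of columns. The filter commutes with multiplying all three blocks on the right by the same matrix.

Put $d=\lfloor F/3\rfloor$. For layer $j$, take a matrix $G_j$ with $d$ columns and independent centered Gaussian entries of variance $1/d$. The chi-squared Chernoff bounds give, for every $v\ne0$,

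$$\Pr\left\{\frac{|G_j^{\mathsf T}v|^2}{|v|^2}\notin[e^{-\chi},e^{\chi}]\right\}\le2e^{-\frac d2(\chi-1+e^{-\chi})}\le2e^{-d\zeta/2}=\frac2{13N^2}.$$

Here we used $\chi-1+e^{-\chi}\ge\chi^2/(2+\chi)\ge\zeta$.

Consider the differences between the rows of each block, including a zero row, before and after filter $j$. There are at most $6N^2$ of them. Some $G_j$ therefore preserves all their lengths within factors $e^{\pm\chi/2}$.

Use the projected blocks as the input and output of filter $j$, which now has width $3d\le F$. The correspondence from the projected output rows of filter $j$ to the projected input rows of filter $j+1$ fixes zero and is $e^\chi$-Lipschitz. The corresponding initial and final maps are $e^{\chi/2}$-Lipschitz. Extend all these maps by Kirszbraun's theorem.

The resulting network $\Psi$ has the same output on $(S,X)$ as the network of Step 3. It satisfies $\beta(\Psi)\le e^{1/2+m\chi}$ and $T(\Psi)\le\sqrt m$. ∎

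## IX. Proof of Corollary 8

*Proof:* Take a separating network with $\Gamma=\beta T\le2\Gamma_\infty$. We first replace it by a separating network whose parameters $\beta',T'$ satisfy

$$\beta'(1+T')\le3e\Gamma.\tag{17}$$

If $T\ge1$, the network itself will do.

Suppose that $T<1$, and normalize. Let $x_\ell^0$ be the vector held by every node when the graph is zero and the input is $\mathbf 1$. Then $|x_\ell^0|\le1$. The signal $[X_\ell-\mathbf 1(x_\ell^0)^{\mathsf T},\ T\mathbf 1]$ is computed by a network with initial map $x\mapsto(0,Tx)$, translated nodewise maps, and responses

$$\begin{bmatrix}H_\ell(\lambda)&(H_\ell(\lambda)-H_\ell(0))x_{\ell-1}^0/T\\0&1\end{bmatrix}.$$

These responses satisfy $1\le B'_\ell\le1+C_\ell/T$ and $C'_\ell\le C_\ell(1+1/T)$. Drop the constant feature at the end and restore the factor $\beta$. The gap is unchanged, $\beta'\le e\beta T$, and $T'\le2$. This proves (17).

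Apply Theorem 7 to the disjoint union of the two graphs, with input $\mathbf 1$ and $\gamma=1/(4\beta')$. By (3), $\gamma\le1/2$. The output changes by at most $\sqrt{2N}/4$ in norm, so the gap decreases by at most $1/2$. Doubling the output gives a separating network of width at most $F$.

By (17), $m=O(\Gamma_\infty^8)$ and $\beta'\sqrt m=O(\Gamma_\infty^5)$. Also,

$$\chi=O\Big(\frac{\ln N}{F}+\sqrt{\frac{\ln N}{F}}\Big).$$

The constant of the new network is at most $2e^{1/2+m\chi}\beta'\sqrt m$, which proves (5). The two-sided statement follows from $\sqrt x\le1+x$ and Theorem 6. ∎

## X. Proof of Proposition 9

*Proof:* Normalize the network. On a bounded set of signals, a layer can avoid the nonlinearity of $\sigma$ by being scaled down, with the next layer scaled up. This preserves the product of the $B_\ell$ and the ratios $C_\ell/B_\ell$.

We can also clip a single coordinate by $t\mapsto\max\{t,-a\}$, for any $a>0$. To do so, divide the signal by $a$ and spread every other coordinate isometrically over enough copies that they all stay above $-1$. Apply $\sigma$, and undo the spreading and scaling in the next order-zero layer. It therefore suffices to approximate a nonexpansive map $\psi$ fixing zero, on a finite set, by linear contractions and such clips.

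Let $z_0=0,z_1,\dots,z_p$ be the distinct points. For small $\eta>0$, put $w_u=(1-\eta)\psi(z_u)$. Then

$$d_{uv}=|z_u-z_v|^2-|w_u-w_v|^2>0\qquad(u\ne v).$$

Consider an extra coordinate with values $h_0=0,h_1,\dots,h_p$, and record how clipping decreases its squared pairwise distances. Let $\theta>0$ be small.

- For $u,v\ge1$, take $h_u=-2\theta$, $h_v=1/(2\theta)$, and all other values zero. Clip at $-\theta$.
- For the pair $\{0,u\}$, put $a=1/(2\theta)$, take $h_u=-a-\theta$, and set all other values except $h_0$ to $-a$. Clip at $-a$.

In either case, the chosen pair loses $1+O(\theta^2)$ and every other pair loses $O(\theta^2)$. The matrix of these losses tends to the identity as $\theta\to0$. For small $\theta$, the positive vector $(d_{uv})$ is therefore a positive combination of them.

Rescale and concatenate the extra coordinates accordingly. We obtain vectors $h_u$ and clipped vectors $\bar h_u$ such that the configurations $(z_u,\bar h_u)$ and $(w_u,h_u)$ have equal pairwise distances. Both place the point $u=0$ at the origin, so a linear contraction maps the first to the second. Thus clips and linear contractions map $(z_u,h_u)$ to $(w_u,h_u)$.

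Repeat this map on $q$ registers, as in Step 3 of Section VIII, with the memory initially zero. The result sends $z_u$ to within $|h_u|/\sqrt q$ of $w_u$. Taking $\eta$ small and then $q$ large gives the approximation. Replacing each $\psi_\ell$ in this way completes the proof, since the errors propagate through nonexpansive layers. ∎
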